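# On exact algorithms for extremal ellipsoids in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that constructing the smallest enclosing ellipsoid of $O(d^2)$ points in $R^d$ takes $2^{\Theta(d^2)}$ time in the worst case, on a real RAM that extracts radicals at unit cost and solves polynomial equations of degree $r$ at cost $r$. If the ellipsoid is kept implicit, every finite algebraic computation tree for the violation test must evaluate a function of degree $2^{\Omega(d^2)}$, and this is tight as well. Thus the exponent $O(d^2\log d)$ in the bound of Chazelle and Matoušek can lose at most its logarithm, if one wants either an explicit ellipsoid or a comparable bound on the growth of the numbers in exact arithmetic. The lower bounds also hold for inscribed ellipsoids. Formulas in radicals, which exist for enclosing ellipses, already fail for eight points in $R^3$.

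**Keywords:** Computational geometry, Löwner–John ellipsoid, lower bound, algebraic degree, Galois group

## 1 Introduction

The *smallest enclosing ellipsoid problem* asks for the ellipsoid $\mathcal E(P)$ of least volume containing a given set $P$ of $n$ points in $R^d$. This ellipsoid is determined by at most $D=d(d+3)/2$ of the points, and an inclusion-minimal determining set is called a *basis*. We study exact algorithms whose number of steps is bounded in terms of $n$ and $d$, and we ask how their cost must depend on $d$.

Chazelle and Matoušek [CM92] find a basis deterministically in $D^{O(D)}n$ time. Their primitive is the *violation test*: given a basis $B$ and a point $h$, decide whether $h\in\mathcal E(B)$. They implement it in $D^{O(D)}$ time by a general decision procedure for the reals, and they leave the ellipsoid itself implicit. They ask for more efficient ways to determine the ellipsoid of at most $D$ points, noting that randomized algorithms face the same obstacle. In the plane there are explicit formulas [Pos84] and exact rational primitives [GS98].

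The algebraic degree of related problems has been studied extensively. Nie, Ranestad and Sturmfels [NRS10] treat generic semidefinite programs, and Fawzi and Safey El Din [FS18] show that their degree can reach $2^{\Omega(d^2)}$ for $d\times d$ matrices. Those results use generic constraint matrices, whereas a point gives a constraint of rank one. Rank-one constraints occur in Gaussian graphical models [SU10]. The largest earlier bound we know for these is $(d-3)2^{d-2}+1$, proved for the cycle in [ADMV24]. A large degree alone does not make a number hard to construct, since $k$ successive square roots can produce degree $2^k$.

We prove that the Galois group of $\mathcal E(B)$ can involve an alternating group on $2^{\Omega(d^2)}$ letters. Hence any construction of the ellipsoid by arithmetic, radicals and polynomial roots must solve a *single* equation of degree $2^{\Omega(d^2)}$ (Theorem 4.1). This is not confined to special inputs. For almost every centrally symmetric input with $m$ pairs of contact points, the required degree is $2^{\Omega(\kappa)}$, where

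$$\kappa=\kappa(d,m)=\min\left(m-d,\ \frac{d(d+1)}2-m\right),$$

provided that $\kappa$ exceeds an absolute constant.

Leaving the ellipsoid implicit moves the difficulty into the size of the numbers. A footnote in [CM92] observes that bit lengths in their algorithms grow by only a constant factor. We show that this factor is $2^{\Omega(d^2)}$ for every violation test that uses a bounded number of exact rational operations (Theorem 4.2). Standard methods give upper bounds of the same form for the construction time and the degree (Theorem 4.3). We prove no exponential bound on the number of unit-cost operations in a violation test, and no lower bound for Turing machines.

The use of Galois theory against exact geometric optimization is due to Bajaj [Baj88]. Our machine model follows Bannister et al. [BDEG15], and measuring a geometric algorithm by its degree follows [LPT98]. The main task is to fit $\Omega(d^2)$ multiplications into one $d\times d$ determinant using only rank-one constraints. For this we borrow Strassen's degeneration of matrix multiplication into independent products [Str87].

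Section 2 gives this construction over the complex numbers. Section 3 transfers it to real ellipsoids and treats dimension three. Section 4 derives the algorithmic bounds. All constants in $O()$ and $\Omega()$ are absolute, and we have not optimized them.

## 2 Encoding an equation in a determinant

A *rank-one system* of order $d$ is a system of equations

$$b_i^TQb_i=c_i,\qquad i=1,\dots,m, \tag{1}$$

for a complex symmetric $d\times d$ matrix $Q$. Here $b_i\in\mathbb C^d$, $c_i\in\mathbb C$, and the matrices $b_ib_i^T$ are linearly independent.

An invertible solution $Q$ is a critical point of $\log\det$ on the solution space exactly when

$$Q^{-1}=\sum_{i=1}^m\lambda_ib_ib_i^T \tag{2}$$

for some $\lambda\in\mathbb C^m$. We call such a solution *regular* if the Hessian $-\operatorname{tr}(Q^{-1}\Delta Q^{-1}\Delta')$ is nondegenerate on the directions $\Delta,\Delta'$ of the solution space.

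**Definition 2.1** *Suppose that the $b_i$ are fixed and the $c_i$ are affine functions of $t\in\mathbb C$. The system* permutes $M$ solutions *if there are $M$ distinct regular solutions at $t=0$ and finitely many loops based at $0$ with the following property. Along each loop the $M$ solutions continue as regular solutions and return to the same set, and the resulting permutations generate the symmetric group $S_M$.*

**Lemma 2.2** *For every even $q\ge2$, there is a rank-one system of order $16q$, with a solution space of dimension $q^2$, that permutes $M=2^{q^2/2}$ solutions.*

**Proof:** We first obtain the permutations from a cubic polynomial. Put $k=q^2/2$ and

$$F=\sum_{j=1}^k\zeta_j\,(w_{j-1}^2-w_j),\qquad\text{where } w_k=w_0+t.$$

The variables are $w_0,\dots,w_{k-1}$ and $\zeta_1,\dots,\zeta_k$. Every root $w$ of

$$w^M-w=t \tag{3}$$

gives a critical point of $F$, with $w_j=w^{2^j}$ and $\zeta=0$. The Hessian there is $\begin{pmatrix}0&J^T\\J&0\end{pmatrix}$, where $J$ is the Jacobian matrix of the $k$ expressions $w_{j-1}^2-w_j$. A vector $\delta$ in the kernel of $J$ satisfies $\delta_j=2w_{j-1}\delta_{j-1}$ with $\delta_k=\delta_0$, so $(Mw^{M-1}-1)\delta_0=0$. Thus simple roots give nondegenerate critical points.

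The polynomial $w^M-w$ has simple critical points, and its critical values $(1/M-1)w$ are distinct. The monodromy group of (3) is therefore transitive and generated by transpositions, so it is $S_M$. Fix finitely many loops based at $t=0$ that avoid the critical values and generate this group.

Next we write

$$F=\sum_{s=1}^{q^2}x_sy_sz_s,$$

using the triples $(w_{j-1},w_{j-1},\zeta_j)$ and $(-1,w_j,\zeta_j)$. The $3q^2$ variables $x_s,y_s,z_s$ are subject to equations of two kinds. Some variables equal $-1$. The remaining equations are *ties* of the form $\xi=\xi'$ or $\xi=\xi'+t$. We link the occurrences of each original variable in a path, so every variable is in at most two ties.

Identify the indices $s$ with the pairs $(i,j)\in\{1,\dots,q\}^2$. For $\varepsilon\ne0$, define matrices $X,Y,Z$ of sizes $q\times q$, $q\times2q$ and $2q\times q$. For $s=(i,j)$ and $l=i+j$, put

$$X_{ij}=\varepsilon^{5q^2+2ij}x_s,\qquad Y_{jl}=\varepsilon^{j^2-2jl}y_s,\qquad Z_{li}=\varepsilon^{(l-i)^2}z_s,$$

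and let all other entries be zero. In any nonzero product $X_{ij}Y_{jl}Z_{li'}$, the exponent of $\varepsilon$ is

$$5q^2+(l-i'-j)^2+2j(i-i').$$

This is always at least $3q^2$. For $i=i'$ it is at least $5q^2$, with equality exactly when $l=i+j$. Now $\det(I+XYZ)$ equals $1+\operatorname{tr}XYZ$ plus products of two or more entries of $XYZ$. Hence the $4q\times4q$ matrix

$$T=\begin{pmatrix}I&X&0\\0&I&Y\\Z&0&I\end{pmatrix}$$

satisfies

$$\det T=\det(I+XYZ)=1+\varepsilon^{5q^2}(F+\varepsilon F_1), \tag{4}$$

where $F_1$ is a polynomial in $\varepsilon$ and the variables.

By the implicit function theorem and the compactness of the loops, the $M$ nondegenerate critical points of $F$ persist for $F+\varepsilon F_1$ along all the loops when $\varepsilon$ is small. They undergo the same permutations, and $\det T\neq0$ at each of them. Fix such an $\varepsilon\ne0$.

It remains to express the ties by rank-one equations. Let

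$$U=\begin{pmatrix}T&W\\0&I\end{pmatrix},\qquad Q=\begin{pmatrix}0&U\\U^T&0\end{pmatrix},$$

where $W$ has size $4q\times4q$. Then $\det Q=(\det T)^2$ for every $W$.

A row of $T$ holds at most $q$ variables, so it takes part in at most $2q$ ties. Color the ties between different rows greedily with $4q$ colors, so that ties sharing a row get different colors. Suppose that a tie of color $a$ joins $\xi$ in row $r$ to $\xi'$ in row $r'$. Replace it by the equations $W_{ra}=\xi$ and $W_{r'a}=\xi'$, together with the same tie between $W_{ra}$ and $W_{r'a}$. Set the unused entries of $W$ to zero.

Every equation on $U$, including those prescribing its constant entries, now involves a single row or a single column. It therefore has the form $u^TUv=\text{const}$. The diagonal blocks of $Q$ are forced to vanish by rank-one equations with the vectors $e_a$ and $e_a+e_{a'}$, where $a,a'$ lie in the same block. Given these equations, $2u^TUv=b^TQb$ for $b=(u,v)$.

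Discarding dependent equations leaves a rank-one system. Its solution space is affinely parametrized by the $q^2$ variables $w_j,\zeta_j$. By (4), our critical points are regular solutions. □

We next adjust the order and the number of equations.

**Lemma 2.3** *If $\kappa=\kappa(d,m)\ge4096$, then some rank-one system of order $d$ with $m$ equations permutes $M\ge2^{\kappa/1200}$ solutions.*

**Proof:** Let $q$ be the largest even integer with $16q\le\sqrt\kappa$. Then $q\ge4$ and $q>\sqrt\kappa/24$, so $q^2/2\ge\kappa/1200$. Put $d_0=16q$ and $e=d-d_0$. Since $\kappa\le d^2/4$, we have $e\ge d_0$.

Consider the matrices

$$\begin{pmatrix}Q_0&C\\C^T&V\end{pmatrix},$$

where $Q_0$ obeys the system of Lemma 2.2 and $V$ is a symmetric $e\times e$ matrix with unit diagonal. Each column of $C$, and each entry of $V$ above the diagonal, is either fixed to zero or left free. These are rank-one conditions, because the entire diagonal is fixed.

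Extend each regular solution $Q_0$ by $C=0$ and $V=I$. The inverse is block diagonal, and the extended matrix is critical. Its Hessian is the direct sum of the old Hessian, the form $-2v^TQ_0^{-1}v$ for each free column $v$, and the form $-2V_{ab}^2$ for each free entry. So it is regular.

If everything optional is free, there are at most $d+d_0^2\le m$ equations. If everything is fixed, there are $d(d+1)/2-q^2\ge m$. Every intermediate number can be attained, since a column accounts for $d_0$ equations and $V$ has at least $d_0$ optional entries. □

For a tuple $\alpha$ algebraic over a field $L$, let $\operatorname{Gal}(\alpha/L)$ be the Galois group of the normal closure of $L(\alpha)$ over $L$. A group *involves* the alternating group $A_M$ if $A_M$ is a quotient of one of its subgroups. We use two standard facts, with $M\ge5$.

**(G1)** Enlarging $L$ replaces $\operatorname{Gal}(\alpha/L)$ by a subgroup. A purely transcendental extension leaves it unchanged.

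**(G2)** Let $L'/L$ be a finite Galois extension whose group does not involve $A_M$. If $\operatorname{Gal}(\alpha/L)$ involves $A_M$, then so does $\operatorname{Gal}(\alpha/L')$.

For (G2), the second group is normal in the first, and the factor group is a quotient of the group of $L'/L$. A simple group involved in a finite group is involved in either a given normal subgroup or the corresponding factor group.

**Theorem 2.4** *Let $d,m,M$ be as in Lemma 2.3, and let $K$ be a subfield of $\mathbb C$. Let $\lambda_1,\dots,\lambda_m$ and the coordinates of $b_1,\dots,b_m$ be indeterminates. Define $Q$ by (2) and $c$ by (1). Then the coordinates of $(b,c)$ are algebraically independent over $K$, and $\operatorname{Gal}(Q/K(b,c))$ involves $A_M$.*

**Proof:** Consider the rational map $\Phi:(b,\lambda)\mapsto(b,c)$ from $\mathbb C^{dm+m}$ to itself. We claim that it is locally invertible at a point given by a regular solution.

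Suppose that a variation $\dot\lambda$, with $b$ fixed, gives $\dot c=0$. Put $\dot S=\sum\dot\lambda_ib_ib_i^T$. Then $\Delta=-Q\dot SQ$ is a direction of the solution space. For every such direction $\Delta'$,

$$-\operatorname{tr}(Q^{-1}\Delta Q^{-1}\Delta')=\operatorname{tr}(\dot S\Delta')=0.$$

Regularity gives $\Delta=0$, and so $\dot\lambda=0$. This proves the claim.

By Lemma 2.3 such points exist, so $\Phi$ is dominant. This gives the algebraic independence. Moreover, $\Phi$ is a finite covering over a nonempty Zariski open set $\mathcal V$, and its monodromy group is $\operatorname{Gal}(\lambda/\mathbb C(b,c))$; see [Har79].

The loops from Lemma 2.3 are loops in the $(b,c)$-space. Each has $M$ lifts along which $\Phi$ is locally invertible. The complement of $\mathcal V$ has real codimension at least two, so we can move the loops and their common base point into $\mathcal V$ by an arbitrarily small perturbation. The lifts and their permutations persist. Thus a subgroup of the monodromy group preserves $M$ points of a fiber and induces $S_M$ on them.

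Finally, $K(b,c)(Q)=K(b,\lambda)$ by (2) and the independence of the $b_ib_i^T$. Fact (G1) takes us from $\mathbb C$ to $K$. □

## 3 Bounding the Galois group of an ellipsoid

We recall John's criterion [Joh48], [Bal92]. Let a finite set $P$ affinely span $R^d$. An ellipsoid

$$\{x;\ (x-z)^TQ(x-z)\le1\}$$

containing $P$ equals $\mathcal E(P)$ if and only if there are weights $\mu_p\ge0$, vanishing at its interior points, such that

$$\sum_{p\in P}\mu_p(p-z)=0,\qquad \sum_{p\in P}\mu_p(p-z)(p-z)^T=Q^{-1}. \tag{5}$$

The ellipsoid is unique. Its coefficients are therefore semialgebraic functions of $P$ defined over $\mathbb Q$, and they are algebraic over the field generated by the coordinates. If $P=-P$, then $z=0$, and the first condition in (5) can be met by averaging the weights of opposite points.

The matrices of Section 2 are far from positive definite. Nevertheless, Theorem 2.4 describes every generic ellipsoid with the appropriate number of contacts.

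**Theorem 3.1** *Let $K$ be a countable subfield of $R$. Let $p_1,\dots,p_n\in R^d$, $n\ge d$, have coordinates algebraically independent over $K$. Let $Q$ be the matrix of $\mathcal E(\{\pm p_1,\dots,\pm p_n\})$, and suppose that exactly $m$ of the $p_i$ lie on its boundary. If $\kappa(d,m)\ge4096$, then $\operatorname{Gal}(Q/K(p))$ involves $A_M$ for some $M\ge2^{\kappa(d,m)/1200}$.*

**Proof:** Choose a representation $Q^{-1}=\sum\mu_ip_ip_i^T$ as in (5) with minimal support. Its matrices $p_ip_i^T$ are linearly independent. The points of the support determine the ellipsoid, so $Q$ is algebraic over their coordinates. A further boundary point would contradict algebraic independence. Hence the support has size $m$, and we may take it to be $p_1,\dots,p_m$.

Choose real numbers $s_1,\dots,s_m$ algebraically independent over $K(p)$, and put

$$b_i=s_ip_i,\qquad c_i=s_i^2,\qquad\lambda_i=\mu_i/s_i^2.$$

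Then (1) and (2) hold. The $dm+m$ coordinates of $(b,c)$ are algebraically independent over $K$ and lie in $K(b,\lambda)$. So the $dm+m$ coordinates of $(b,\lambda)$ are algebraically independent too, and Theorem 2.4 applies.

The field $K(p,s)$ arises from $K(b,c)$ by adjoining square roots and then the independent coordinates of $p_{m+1},\dots,p_n$. By (G2) and (G1), $\operatorname{Gal}(Q/K(p,s))$ involves $A_M$. It is a subgroup of $\operatorname{Gal}(Q/K(p))$. □

**Corollary 3.2** *Let $d\ge130$, and let $K$ be a countable subfield of $R$. There is a basis $B\subset R^d$ with $\mathcal E(B)=\{x;\ x^TQx\le1\}$ such that $\operatorname{Gal}(Q/K(B))$ involves $A_M$, where $M\ge2^{d^2/5000}$. For $K=\mathbb Q$, the points of $B$ can be chosen with integer coordinates.*

**Proof:** Choose $m$ with $\kappa(d,m)=\lfloor d(d-1)/4\rfloor$. Then $\kappa\ge4096$ and $\kappa/1200\ge d^2/5000$.

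Take real $b_i$ and positive $\lambda_i$, with all coordinates algebraically independent over $K$. Define $Q$ by (2) and $c$ by (1), and put $p_i=b_i/\sqrt{c_i}$. By (5), $Q$ is the matrix of $\mathcal E(\{\pm p_i\})$, and all $m$ pairs are contacts. The coordinates of $(b,c)$ are algebraically independent by Theorem 2.4, and hence so are those of $p$. Apply Theorem 3.1, pass to a basis of $\{\pm p_i\}$, and use (G1).

Now let $K=\mathbb Q$. Choose a rational linear combination $\theta$ of the entries of $Q$ that generates $\mathbb Q(p)(Q)$, and let $f(p,T)$ be its minimal polynomial. For another tuple $p'$, let $\theta(p')$ be the same combination for the ellipsoid of $\{\pm p_i'\}$. The condition $f(p',\theta(p'))=0$ is semialgebraic over $\mathbb Q$. It holds at $p$, whose coordinates are algebraically independent, so it holds in a neighborhood of $p$.

By Hilbert's irreducibility theorem, the rational tuples $p'$ for which $f(p',T)$ is irreducible with the same Galois group are dense in $R^{dm}$ [Ser92, Chapter 3]. Choose one in this neighborhood, clear denominators, and pass to a basis. □

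The first obstruction appears in a much smaller dimension.

**Example 3.3** *There are eight points in $R^3$ with integer coordinates whose smallest enclosing ellipsoid has no equation with coefficients expressible by radicals.*

**Proof:** Eight points imposing independent conditions on quadrics lie on a pencil $G_1+tG_2$ of symmetric $4\times4$ matrices. Let $g(t)$ be the determinant, and let $a(t)$ be the determinant of the $3\times3$ quadratic part. The squared volume of an ellipsoid in the pencil is proportional to $|g|^3/a^4$. Its critical points are roots of

$$4a'g-3ag'. \tag{6}$$

This is the Jacobian of a binary cubic and a binary quartic, so it is a binary quintic. Its zeros in the pencil do not depend on the choice of $G_1,G_2$.

We first find one configuration with an unsolvable quintic. Let $L\subset\mathbb C$ be the field of numbers expressible by radicals. For

$$g=t^4+t^3+4t+6,\qquad a=t^3+3,$$

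expression (6) equals $3(t^5+15t^2-12)$. This quintic is irreducible by Eisenstein's criterion at 3 and has exactly three real roots. Its group is therefore $S_5$ over $\mathbb Q$ and $A_5$ over $L$. The roots $r_1,\dots,r_4\in L$ of $g$ are distinct, since a repeated root would be a root of (6).

In projective coordinates $y$, take the pencil $\sum(t-r_i)y_i^2$. Let the plane at infinity be $\sum v_iy_i=0$, where $v_i^2=a(r_i)/g'(r_i)$. Up to constant factors, the two determinants are $g$ and

$$\sum_iv_i^2\prod_{j\ne i}(t-r_j)=a(t).$$

The points with $y_i=\pm\sqrt{(\alpha+r_i)/g'(r_i)}$, $\alpha\in\mathbb Q$, lie on every member of the pencil. Omit the finitely many $\alpha$ for which one of them is at infinity. The space of quadrics through the remaining points is invariant under sign changes and contains no monomial $y_iy_j$ with $i\ne j$. It thus consists of diagonal forms, and is exactly the pencil. So eight of these points, with coordinates in $L$, determine the pencil.

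By Cramer's rule, choose $G_1,G_2$ as integer polynomial functions of eight variable points, independent at this configuration. The Galois group of a separable specialization is a subgroup of the generic group. Hence the generic group of (6) contains $A_5$.

It remains to find an open set of inputs to which (6) applies. Take the square antiprism inscribed in the unit sphere, with its squares in the planes $z=\pm1/\sqrt3$. Equal weights satisfy (5). The conics through the two squares are spanned by the circle and, respectively, $xy$ and $x^2-y^2$. Comparing quadratic parts shows that the quadrics through all eight points are spanned by the sphere and $z^2-1/3$. The eight conditions are thus independent, the weights in (5) are unique, and the points form a basis.

By continuity of the minimum volume, all nearby configurations are bases too. Their ellipsoids pass through all eight points and are therefore critical members of their pencils. Hilbert's theorem gives a nearby rational configuration for which (6) is irreducible and has a group containing $A_5$. The relevant root $t$ is a rational function of the coefficients of the ellipsoid, so these cannot all lie in $L$. Clearing denominators finishes the proof. □

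## 4 Consequences for algorithms

**Constructing the ellipsoid.** We use a real RAM with finitely many real constants. It performs arithmetic, comparisons and extraction of radicals of any index at unit cost, and it may use random bits. It also has a *root instruction*, which takes the coefficients of a real polynomial of degree $r$ and returns the real and imaginary parts of all its roots. This instruction costs $r$. The required output is an equation of the ellipsoid.

**Theorem 4.1** *Consider any algorithm in this model that constructs smallest enclosing ellipsoids in $R^d$.*

*(i) If $d\ge130$, there is an input of at most $D$ points on which every successful execution uses a root instruction of degree at least $2^{d^2/5000}$. If the constants of the algorithm are rational, the input can be taken integral.*

*(ii) For almost every $(p_1,\dots,p_n)$ the following holds. If the input $\{\pm p_i\}$ has $m$ pairs of contacts and $\kappa(d,m)\ge4096$, then every successful execution uses a root instruction of degree at least $2^{\kappa(d,m)/1200}$.*

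**Proof:** Let $K$ be the field generated by the constants. For (i), take the input from Corollary 3.2. For (ii), note that almost every tuple is algebraically independent over $K$, and use Theorem 3.1. In both cases, the group of $Q$ over the field generated by $K$ and the input involves $A_M$.

Suppose that an execution uses only root instructions of degree less than $M$. Adjoin $\sqrt{-1}$, and then the splitting field of each binomial or polynomial solved during the execution. The final field contains all computed numbers, and so it contains the entries of $Q$.

Each extension has a group that is solvable or has order at most $(M-1)!<M!/2$. None of these groups involves $A_M$. By (G2), the group of $Q$ over the final field still involves $A_M$. But that group is trivial, a contradiction. □

**Violation tests.** Now consider a deterministic algorithm using $+,-,\times,/$ and sign tests, whose number of steps is bounded for each $d$. It is a finite algebraic computation tree. The *degree* of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. The *bit length* of a rational number is the larger of the bit lengths of its numerator and denominator.

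**Theorem 4.2** *Let $d\ge130$. Consider a finite algebraic computation tree that decides whether $h\in\mathcal E(B)$ whenever $B$ is a basis in $R^d$. It evaluates a rational function of degree at least $2^{d^2/5000}$. If its constants are rational, then for arbitrarily large $\ell$ there is a rational input with coordinates of bit length at most $\ell$ on which it computes a number of bit length at least $2^{d^2/5000}\ell$.*

*The same holds for finding a basis of at most $D+1$ points.*

**Proof:** Let $K$ be generated by the constants. Fix $B$, $Q$ and $M$ from Corollary 3.2, and put $L=K(B)$. Only $h$ will vary.

Consider the nodes reached by a nonempty open set of points $h$. Write the nonzero rational functions computed there in lowest terms over $L$, and let $\Pi\in L[h]$ be the product of all their numerators and denominators. If $\Pi(h)\ne0$, induction along the computation shows that a whole neighborhood of $h$ follows the same path.

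The answer is not locally constant at any boundary point of $\mathcal E(B)$. So $\Pi$ vanishes on this boundary, which is Zariski dense in the irreducible quadric $h^TQh=1$. Therefore $h^TQh-1$ divides one of the numerators or denominators, say $f$.

Since $f$ has coefficients in $L$, it is also divisible by $h^TQ'h-1$ for every conjugate $Q'$ of $Q$ over $L$. These irreducible polynomials are pairwise nonproportional. The Galois group acts faithfully on the conjugates and involves $A_M$, so there are at least $M$ of them. Hence $\deg f\ge2M$.

If the constants are rational, take $B$ integral. Restrict the rational function just found to a sufficiently general rational line meeting its open set. We obtain $\rho\in\mathbb Q(s)$ of degree at least $2M$. A standard property of heights [Sil86, Theorem VIII.5.6] states that if $s$ has bit length $\ell'$, then $\rho(s)$ has bit length $(\deg\rho)\ell'$, up to an error depending only on $\rho$. The input has bit length $\ell'$, up to a bounded error. Let $\ell'$ tend to infinity, with $s$ in a suitable interval.

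Finally, consider finding a basis of $B\cup\{h\}$. The output must be $B$ when $h$ is interior to $\mathcal E(B)$, and it cannot be $B$ when $h$ is outside. The same argument applies. □

**Upper bounds.** The logarithm in the exponent of the violation test in [CM92] comes from treating the conditions as $O(D)$ polynomials of degree $O(d)$. It disappears if we use a single polynomial of bounded degree. This routine observation shows that our exponents have the right order.

**Theorem 4.3** *For at most $D+1$ points in $R^d$, membership in their smallest enclosing ellipsoid can be decided with $2^{O(D)}$ arithmetic operations and comparisons. It can also be decided from the signs of polynomials of degree $2^{O(D)}$. In the model of Theorem 4.1, their ellipsoid can be constructed deterministically in $2^{O(D)}$ time, and that of $n$ points in expected $2^{O(D)}n$ time.*

**Proof:** We work in the affine hull of the points. In (5), put $\mu_p=\nu_p^2$ and multiply the second equation by $Q$. Add the equations

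$$(p-z)^TQ(p-z)+\sigma_p^2=1,\qquad\nu_p\sigma_p=0.$$

Every real solution has $Q$ positive definite and describes the required ellipsoid. To express that $h$ lies outside, add

$$\bigl((h-z)^TQ(h-z)-1\bigr)\tau^2=1.$$

Summing squares turns either system into one equation of degree at most 10 in $O(D)$ unknowns.

For one equation of degree $\delta$ in $v$ real unknowns, the following results are known [Ren92], [BPR06, Chapters 12–14]. Solvability can be decided in $\delta^{O(v)}$ operations. Within the same bound, one can express a solution by rational functions of a specified root of a polynomial of degree $\delta^{O(v)}$. Eliminating the unknowns gives conditions of degree $\delta^{O(v)}$ on the parameters. These results prove the assertions for at most $D+1$ points.

For $n$ points, use the algorithm of Sharir and Welzl [SW92], ordering subsets first by the dimension of their affine hull and then by the volume of their ellipsoid within it. It makes an expected $O(2^Dn)$ violation tests and basis computations, each on at most $D+1$ points. A basis computation reduces to $D+1$ membership tests, by deleting redundant points one at a time. We then construct the ellipsoid of the final basis. □

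**Inscribed ellipsoids.** Let $Q$ be the matrix of $\mathcal E(\{\pm p_i\})$. By polarity, the largest ellipsoid in the intersection of the halfspaces $\pm p_i^Tx\le1$ has matrix $Q^{-1}$. It is determined by at most $D$ of these halfspaces, and it violates the halfspace $h^Tx\le1$ exactly when $h^TQh>1$. The proofs of Theorems 4.1 and 4.2 therefore apply to inscribed ellipsoids as well.

Two questions remain. Our proof gives no useful bound on the size of the integer coordinates in Corollary 3.2, and we do not know whether polynomially many bits suffice. For general $n$, the matching upper bound in Theorem 4.3 is randomized, and we have not removed the factor $\log d$ from the exponent of the deterministic bound.
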